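# The Critical Rollout Length for Unbiased Gradient Oracles, with Application to Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual gradient estimators for the infinite-horizon linear quadratic regulator (LQR) are biased, and convergence analyses remove the bias by letting the data per estimate grow. We ask whether this is necessary. For Gaussian noise with known covariance and state dimension $d$, we give a closed-form estimator that uses $16d+6$ rollouts of any fixed length $\ell\ge2$ and is exactly unbiased at every stabilizing gain. For every $\ell$, we determine the exact supremum of the orders of moments that an unbiased estimator can have on closed loops with noise-to-state $\mathcal H_\infty$ norm at most $\gamma$. For $d\ge2$, our estimator has all moments below this order. Finite variance becomes possible at $\ell\sim\pi\gamma$ if $d\ge2$, and at $\ell\sim\pi\gamma/4$ if $d=1$. Below this length, no fixed number of rollouts permits even a vanishing bias with bounded variance. The factor four is caused by complex system matrices. As an application, policy gradient with the same data budget at every iteration has expected optimality gap $O(1/s)$ after $s$ samples, on an event of prescribed probability.

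## 1. Introduction

Policy gradient (PG) methods optimize an infinite-horizon cost from finite trajectories, so their gradient estimates are typically biased. Song, Weissmann, Staudigl and Iannelli [1] prove that stochastic gradient descent (SGD) converges under local conditions if the bias vanishes fast enough and the second moment stays bounded. Both of their LQR estimators meet these requirements by using more and more data per estimate. This raises a question about the oracle itself: *can a fixed amount of data give a vanishing, or even zero, bias together with a bounded second moment?*

### Gradient estimators for the LQR

Zeroth-order estimators [2] have a smoothing bias and a truncation bias, and likelihood-ratio estimators [3] retain the latter. In [1], an indirect estimator that accumulates all past data yields the gap $O(s^{-1/2})$ after $s$ samples. A direct estimator with order $i^2$ samples at iteration $i$ yields $O(s^{-1/6})$.

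The rate $1/s$ is known, up to logarithms, for certainty equivalence [4] and for an actor-critic method [5]. Li and Xie [6] obtain it for PG with noise-free transitions, using rollouts whose length is logarithmic in the inverse bias. The discounted estimator of [7] is unbiased, but it queries an infinite-horizon cost at a geometric time. Randomized truncation [8] removes bias in general, with a sample size that is random and unbounded. None of these works decides what is possible with a bounded amount of data.

### Unbiased estimation from a fixed sample

Barankin [9] characterizes by duality when an unbiased estimator with a finite $p$-th moment at a given parameter exists. Concrete impossibility results usually compare two parameter values [10, 11]. Doss and Sethuraman [12] show that, when no unbiased estimator exists, a vanishing bias forces a diverging variance. Voinov [13] estimates the reciprocal of a positive normal mean without bias but with infinite variance. Bhagwat and Marchand [14] extend this to exponential families and also use analyticity of expectations to prove nonexistence. Unbiased estimation in curved exponential families, which include our model, was studied by Kagan and Palamodov [15]. To our knowledge, the moment threshold has not been determined for the LQR gradient, even for scalar systems.

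### Contributions

We construct an exactly unbiased oracle from a fixed number of rollouts of fixed length, and we prove a matching impossibility result (Theorem 3.6). The two bounds agree at every finite length, which gives the critical length with its sharp constant (Corollary 3.7). The impossibility result covers adaptive probing, Gaussian dithering and perturbed gains. We then insert the oracle into the framework of [1] (Theorem 4.2).

Lemma 3.2 adapts the classical elimination of regressors in Gaussian regression [16]. The sequential form of the impossibility result follows the principle of [12], and Theorem 4.2 uses the SGD analysis of [1]. Theorem 3.6 is proved where it is stated, and the remaining proofs are in the appendices.

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1$ for the smallest eigenvalue. For complex matrices, $^*$ is the conjugate transpose and $^\top$ the plain transpose. The symbol $\oint$ denotes the average over $|z|=1$. The circular Gaussian law $\mathcal{CN}(0,V)$ has density proportional to $e^{-\xi^*V^{-1}\xi}$.

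## 2. Preliminaries

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{d},\quad u_t\in\mathbb R^{n_u},$$
with unknown $(A,B)$, i.i.d. noise $w_t\sim\mathcal N(0,\Sigma_w)$ and cost weights $Q,R\succ0$. As for the indirect estimator of [1], $\Sigma_w\succ0$ is known. After a change of coordinates we may assume $\Sigma_w=I$.

For a gain $K$, let $M:=A+BK$ and $Q_K:=Q+K^\top RK$. If $M$ is Schur stable, the average cost and its gradient are [1, 2]
$$C(K)=\operatorname{Tr}(Q_K\Sigma),\qquad \nabla C(K)=2(RK+B^\top PM)\Sigma,\tag{2.1}$$
where $\Sigma=I+M\Sigma M^\top$ and $P=Q_K+M^\top PM$.

**Definition 2.1 (System Class).** Let $\Gamma(M):=\max_{|z|=1}\|(zI-M)^{-1}\|$. For fixed $K$ and $\gamma>1$, the class $\Theta(\gamma)$ consists of all $(A,B)$ such that $M$ is Schur stable and $\Gamma(M)\le\gamma$.

Thus $\Gamma(M)$ is the noise-to-state $\mathcal H_\infty$ norm. For normal $M$ with spectral radius $\rho$, it equals $1/(1-\rho)$.

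### 2.1. Fixed-Budget Oracles

A rollout starts at $x_0=0$, applies $u_t=Kx_t+e_t$ for $0\le t<\ell$, and records $x_1,\dots,x_\ell$. It is *unprobed* if $e_t\equiv0$. Gaussian initial states are treated in Corollary 3.8.

**Definition 2.2 (Fixed-Budget Oracle).** An oracle draws a seed $\omega\sim\mathcal N(0,I_{n_\omega})$ and runs $n$ rollouts of length $\ell$. Each $e_t$ is a measurable function of the seed and of all states recorded so far. The stacked states $\mathbf x$ and probing signals $\mathbf e$ satisfy
$$\|\mathbf e\|\le c_0+c_1(\|\mathbf x\|+\|\omega\|).\tag{2.2}$$
The output is a measurable function $\hat g(\mathbf x,\omega)$. None of these functions depends on $(A,B)$. The tuple $(n,\ell,n_\omega,c_0,c_1)$ is the *budget*.

Bounded probing corresponds to $c_1=0$. Gaussian dithering and perturbed gains, $e_t=Ux_t$ with bounded $U$, are covered by $c_1>0$.

**Definition 2.3 (Moment Index).** The index $p^*(\ell,\gamma)$ is the supremum of all $p\ge1$ for which some oracle with rollout length $\ell$ satisfies $\mathbb E\hat g=\nabla C(K)$ and $\mathbb E\|\hat g\|_F^p<\infty$ at every system in $\Theta(\gamma)$.

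## 3. Moment Analysis of Unbiased Oracles

We construct the oracle in Section 3.1 and show that it is optimal in Section 3.2. Throughout, $\ell\ge2$.

### 3.1. An Unbiased Oracle

A *profile* is a real sequence $\psi_0=0,\psi_1,\dots,\psi_\ell$. With sums over $0\le t<\ell$, define the quadratic forms
$$q_a:=\sum(\psi_{t+1}-a\psi_t)^2,\qquad h:=\sum\psi_t^2,\qquad N:=2\sum\psi_t(\psi_{t+1}-\psi_t).$$
Each $q_a$ is positive definite, $N=\psi_\ell^2-q_1$, and
$$q_a=q_1+(1-a)N+(1-a)^2h.\tag{3.1}$$
Both of our bounds are governed by
$$\epsilon_\ell:=\min\{q_1(\psi):\ h(\psi)=1,\ N(\psi)=0\}.\tag{3.2}$$

**Lemma 3.1 (Optimal Profile).** The minimum in (3.2) is attained and positive, and
$$\frac{\ell}{\pi}\le\epsilon_\ell^{-1/2}\le\frac1{2\sin(\pi/(2\ell))}+\sqrt\ell .$$

A *complex rollout* is $x=(x'+\mathrm ix'')/\sqrt2$, where $x',x''$ are independent unprobed rollouts. Given complex weights $\varphi_0=0,\varphi_1,\dots,\varphi_\ell$, not all zero, define
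$$\zeta:=\frac{\sum_{t=1}^\ell\bar\varphi_tx_t}{\sum_{t=1}^\ell|\varphi_t|^2},\qquad y_t:=x_t-\varphi_t\zeta,\qquad r:=\sum_{t=0}^{\ell-1}\begin{bmatrix}\bar\varphi_{t+1}y_t\\ \bar\varphi_ty_{t+1}\\ \bar\varphi_ty_t\end{bmatrix}\in\mathbb C^{3d}.$$

**Lemma 3.2 (Exact Gaussian Samples).** Take $3d+k$ independent complex rollouts, and collect their vectors $\zeta$ and $r$ as the columns of $[\zeta]$ and $[r]$. Let $T$ be a measurable function of $[r]$ with $k$ orthonormal columns and $[r]T=0$. Then the columns of $[\zeta]T$ are i.i.d. $\mathcal{CN}(0,\Pi^{-1})$, where
$$\Pi:=\sum_{t=0}^{\ell-1}(\varphi_{t+1}I-\varphi_tM)^*(\varphi_{t+1}I-\varphi_tM).$$

Such a $T$ is obtained by Gram–Schmidt. We use these samples to estimate the spectral density $S(z):=(zI-M)^{-1}\big((zI-M)^{-1}\big)^*$.

**Lemma 3.3 (Spectral Density Estimator).** Let $M$ be Schur stable, $|z|=1$, and $\varphi_t=\psi_tz^t$ with $\psi$ a minimizer of (3.2). Then $\Pi=S(z)^{-1}+\epsilon_\ell I$. Let $\xi_0,\dots,\xi_d$ be the samples of Lemma 3.2 with $k=d+1$, and set
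$$\hat S:=\det(I-\epsilon_\ell\hat V)\,e^{\epsilon_\ell\|\xi_0\|^2}\,\xi_0\xi_0^*,\qquad \hat V_{ij}:=(\xi_j)_i\overline{(\xi_j)_j},\quad 1\le i,j\le d.\tag{3.3}$$
Then $\mathbb E\hat S=S(z)$. Moreover, $\sup_{|z|=1}\mathbb E\|\hat S\|_F^p<\infty$ for $1\le p<1+1/(\epsilon_\ell\Gamma(M)^2)$.

**Lemma 3.4 (Gradient in the Frequency Domain).** If $M$ is Schur stable, then
$$\nabla C(K)=2\oint\big(RK+B^\top(zI-M)S(z)Q_K\big)S(z).$$

Replacing each factor by an independent unbiased estimate gives Algorithm 1. It uses $16d+6$ rollouts and needs no bound on $\Gamma(M)$ or $C(K)$.

> **Algorithm 1 (Unbiased gradient oracle).** Input: $K$ and $\ell\ge2$.
> 1. Draw $z$ uniformly from the unit circle.
> 2. Compute $\hat S_1$ and $\hat S_2$ by (3.3), each from its own $8d+2$ unprobed rollouts.
> 3. Run one unprobed rollout and set $\hat M:=x_2x_1^\top$.
> 4. Run one rollout with $e_0$ uniform on $\{\pm1\}^{n_u}$ and no further probing. Set $\hat B:=x_1e_0^\top$.
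> 5. Return $\hat g:=2\operatorname{Re}\big[\big(RK+\hat B^\top(zI-\hat M)\hat S_1Q_K\big)\hat S_2\big]$.

### 3.2. Optimality Analysis

For fixed $K$ and $B$, formula (2.1) defines a rational function $g(M)$ of a *complex* matrix $M$. With $D(M):=\det(I-M\otimes M)$, the product $D^2g$ is a polynomial.

**Lemma 3.5 (Poles of the Gradient).** Let $B\ne0$. Let $M_1\in\mathbb C^{d\times d}$ be diagonalizable with eigenvalues $z_1=1,z_2,\dots,z_d$, where $z_iz_j\neq1$ for $(i,j)\ne(1,1)$. Then $g$ is unbounded on $\{D\ne0\}$ in every neighborhood of $M_1$.

Put $a_0:=1-1/\gamma$. The hard closed loop is $M_0:=a_0$ if $d=1$, and $M_0:=\operatorname{diag}(a_0,a_0,0,\dots,0)$ if $d\ge2$. In both cases $\Gamma(M_0)=\gamma$.

**Theorem 3.6.** For every $K$, $\ell\ge2$ and $\gamma>1$, we have $p^*(\ell,\gamma)=\bar p$, where
$$\bar p:=1+\frac1{\epsilon_\ell\gamma^2}\quad\text{if }d\ge2,\qquad\qquad \bar p:=\max_{\psi\ne0}\frac{q_{a_0}(\psi)}{q_1(\psi)}\quad\text{if }d=1.$$
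More precisely:

1. Some oracle with bounded probing is unbiased on $\Theta(\gamma)$ and has finite moments of all orders $p<\bar p$ there. For $d\ge2$, Algorithm 1 is such an oracle. In every dimension, Algorithm 1 is unbiased whenever $M$ is Schur stable.
2. For every $p>\bar p$ there is $b_0>0$ with the following property. Fix a budget with rollout length $\ell$, a matrix $B\ne0$ with $c_1\|B\|\le b_0$, and an open set $\mathcal O$ of real Schur stable matrices whose closure contains $M_0$. Suppose oracles $\hat g_1,\hat g_2,\dots$ with this budget satisfy $\mathbb E\hat g_j\to\nabla C(K)$ whenever $A+BK\in\mathcal O$. Then $\mathbb E\|\hat g_j\|_F^p\to\infty$ when $A+BK=M_0$.

*Proof.* Item 1 gives $p^*\ge\bar p$. Item 2, applied to a constant sequence and $\mathcal O=\{\|M\|<a_0\}$, gives $p^*\le\bar p$.

**Part I (existence).**

*Step 1 (Algorithm 1).* The matrices $\hat M$ and $\hat B$ have means $M$ and $B$, and all their moments are finite. Given $z$, the factors $\hat M,\hat B,\hat S_1,\hat S_2$ are independent. By Lemma 3.3, $\mathbb E\|\hat g\|_F^p<\infty$ for $p<1+1/(\epsilon_\ell\Gamma(M)^2)$, which includes $p=1$. Conditioning on $z$ and using Lemma 3.4 gives $\mathbb E\hat g=\nabla C(K)$.

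*Step 2 (scalar systems).* Let $d=1$ and $M=a$ with $|a|\le a_0$. Evaluate all forms at a profile $\psi$ that maximizes $q_{a_0}/q_1$. By (3.1) and (3.2), $\bar p>1$. The map $a\mapsto q_a$ is convex and $q_{a_0}>q_1$, so $q_a\ge q_{a_0}=\bar pq_1$ for $a\le a_0$.

Lemma 3.2 with $\varphi=\psi$ gives $\xi\sim\mathcal{CN}(0,1/q_a)$. The variable $(e^{q_1|\xi|^2}-1)/q_1$ has mean $1/(q_a-q_1)$ and finite moments of all orders $p<\bar p$. By (3.1), its product with the independent variable $N+(1-\hat M)h$ has mean $1/(1-a)$. The weights $(-1)^t\psi_t$ and $-\hat M$ give $1/(1+a)$ in the same way.

The average of these two estimators is unbiased for $\Sigma=1/(1-a^2)$. Since $\nabla C(K)=2RK\Sigma+2B^\top Q_Ka\Sigma^2$, independent estimates of the factors give the required oracle.

**Part II (impossibility).** Fix $p>\bar p$. For $M=X+\mathrm iY$ with $X,Y$ real, define a quadratic form on real rollouts by
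$$\mathcal Q_M(x):=\sum_{t=0}^{\ell-1}\big(\|x_{t+1}-Xx_t\|^2-\|Yx_t\|^2\big).$$
The set $\mathcal D:=\{M\in\mathbb C^{d\times d}:\mathcal Q_M-\mathcal Q_{M_0}/p\succ0\}$ is open and contains $M_0$.

*Step 3 (a path in $\mathcal D$ from $M_0$ to a pole).* Call a form $F$ on profiles *admissible* if $F-q_{a_0}/p\succ0$. The admissible forms are a convex set that contains $q_{a_0}$ and is closed under adding non-negative multiples of $h$.

Write $q_a(\psi)=\|L_a\psi\|^2$, where $L_a=I-aZ$ and $Z$ is the lower shift on $\mathbb R^\ell$. Then
$$\max_{\psi\neq0} q_{a_0}/q_a=\|I+(a-a_0)ZL_a^{-1}\|^2.$$
For $a\ge a_0$, the entries of this matrix are non-negative and non-decreasing in $a$, so its norm is non-decreasing. Hence
$$a_1\ge a_0\text{ and }q_{a_1}\text{ admissible}\ \Longrightarrow\ q_a\text{ admissible for all }a\in[a_0,a_1].\tag{3.4}$$
If $d=1$, then $q_1$ is admissible because $p>\bar p$. Thus $[a_0,1]\subset\mathcal D$, and we set $M_1:=1$.

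Let $d\ge2$. If $\psi\ne0$ and $N(\psi)=0$, then (3.1) and (3.2) give
$$q_{a_0}=q_1+\gamma^{-2}h\le\bar pq_1<pq_1.$$
Finsler's lemma [17] states that if a real quadratic form $F$ is positive at every nonzero zero of a quadratic form $N$, then $F+\beta N\succ0$ for some real $\beta$. Hence $q_1+\beta N$ is admissible for some $\beta$. By openness we may take $\beta\notin\{0,1\}$.

For real $a,b$, let
$$M(a,b):=\operatorname{diag}\left(\begin{bmatrix}a&\mathrm ib\\-\mathrm ib&a\end{bmatrix},0,\dots,0\right).$$
The form $\mathcal Q_{M(a,b)}$ acts as $q_a-b^2h$ on each of the first two coordinates and as $q_0$ on the others. Thus $M(a,b)\in\mathcal D$ whenever $q_a-b^2h$ is admissible. By (3.1),
$$q_{1-\beta}-\beta^2h=q_1+\beta N.$$
It follows that $M(1-\beta,b)\in\mathcal D$ for all $|b|\le|\beta|$.

It remains to join $M_0=M(a_0,0)$ to $M(1-\beta,0)$. If $1-\beta\ge a_0$, this follows from (3.4). Otherwise, for $\alpha\in[\gamma^{-1},\beta]$,
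$$q_{1-\alpha}\succeq q_1+\alpha N+\gamma^{-2}h.$$
The right-hand side is a convex combination of the admissible forms $q_{a_0}$ and $q_1+\beta N+\gamma^{-2}h$. So $q_{1-\alpha}$ is admissible, and the segment again lies in $\mathcal D$.

Set $M_1:=M(1-\beta,\beta)$. It is Hermitian with eigenvalues $1,1-2\beta,0,\dots,0$. In every dimension, therefore, a path in $\mathcal D$ joins $M_0$ to a matrix $M_1$ that satisfies the hypothesis of Lemma 3.5.

*Step 4 (domination of the likelihood).* Choose a bounded, connected, open neighborhood $\mathcal U$ of this path and $\kappa\in(0,1-1/p]$ such that $\mathcal Q_M-\mathcal Q_{M_0}/p\succeq\kappa I$ on $\mathcal U$. For real $M$, the pair $(\mathbf x,\omega)$ has density
$$f_M=c\exp\Big(-\tfrac12\|\omega\|^2-\tfrac12\sum(x_{t+1}-Mx_t-Be_t)^\top(x_{t+1}-Mx_t-Be_t)\Big).$$
Here the sum runs over all steps of all rollouts, and $c$ does not depend on $M$. This expression is entire in $M$. The real part of the sum is the sum of $\mathcal Q_M$ over the rollouts plus
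$$\mathcal R_M:=\sum\big(\|Be_t\|^2-2(x_{t+1}-Xx_t)^\top Be_t\big).$$
We have $|\mathcal R_M|\le\|B\|^2\|\mathbf e\|^2+2(1+\|X\|)\|\mathbf x\|\|B\|\|\mathbf e\|$. By (2.2), there is $b_0>0$, depending only on $\kappa$ and $\mathcal U$, such that $c_1\|B\|\le b_0$ implies
$$|\mathcal R_M|+|\mathcal R_{M_0}|\le\tfrac\kappa2(\|\mathbf x\|^2+\|\omega\|^2)+c'\qquad\text{for all }M\in\mathcal U.$$
Therefore
$$\sup_{M\in\mathcal U}|f_M|\le f_{M_0}^{1/p}H,\qquad H:=c''e^{-\frac\kappa4(\|\mathbf x\|^2+\|\omega\|^2)}.\tag{3.5}$$
The constants $c',c''$ are the same for all oracles with the given budget.

*Step 5 (analytic continuation).* Suppose that $\mathbb E_{M_0}\|\hat g_j\|_F^p$ is bounded along a subsequence. Along it, let $m_j(M):=\int\hat g_jf_M$, with $f_M$ the density for the $j$-th oracle. By Hölder's inequality,
$$\int\|\hat g_j\|_F\,f_{M_0}^{1/p}H\le\big(\mathbb E_{M_0}\|\hat g_j\|_F^p\big)^{1/p}\,\|H\|_{L^{p/(p-1)}}.$$
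Together with (3.5), this shows that the $m_j$ are holomorphic and uniformly bounded on $\mathcal U$. By Montel's theorem, a further subsequence converges to a bounded holomorphic function $m$.

By assumption, $m=g$ on $\mathcal O\cap\mathcal U$, which is a nonempty open subset of $\mathbb R^{d\times d}$. The identity theorem gives $D^2m=D^2g$ on $\mathcal U$. Thus $g$ is bounded on $\mathcal U\cap\{D\ne0\}$, contradicting Lemma 3.5. ∎

For $p>1$, let $\ell_p^*(\gamma)$ be the least $\ell\ge2$ for which some oracle is unbiased with finite $p$-th moment on $\Theta(\gamma)$.

**Corollary 3.7 (Critical Length).** Every $\ell\ge2$ with $\ell>\pi\gamma\sqrt{p-1}$ suffices, and
$$\lim_{\gamma\to\infty}\frac{\ell_p^*(\gamma)}{\gamma}=\begin{cases}\pi\sqrt{p-1},&d\ge2,\\ \sqrt{p-1}\,\arctan\sqrt{p-1},&d=1.\end{cases}$$
For $p=2$, the limits are $\pi$ and $\pi/4$.

**Corollary 3.8 (Gaussian Initial States).** For $d\ge2$, Corollary 3.7 also holds if the rollouts start from independent, observed states $x_0\sim\mathcal N(0,\Sigma_0)$ with known $\Sigma_0\succ0$.

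Three comments help to interpret these results.

1. More rollouts cannot compensate for short ones. If $\bar p<2$, no sequence of oracles with a common budget satisfies both oracle conditions of [1], vanishing bias and bounded second moment, throughout $\Theta(\gamma)$. If $\bar p>2$, a single oracle satisfies them with zero bias.
2. With bounded probing, item 2 holds for every $B\ne0$, even if $B$ is known. With unbounded probing, our hard systems have small $B$, and we make no claim at a fixed large $B$.
3. Complex matrices are needed in Step 3. Let $d=2$, and let a real $M$ have an eigenvalue $z$ with $|z|=1$ and unit eigenvector $v$. Let $\psi$ be the scalar maximizer, which can be taken non-negative by the Perron–Frobenius theorem. Summed over the real and imaginary parts of $\psi_tz^tv$, the form $\mathcal Q_M-\mathcal Q_{M_0}/p$ is at most $q_1(\psi)-q_{a_0}(\psi)/p$. So real marginally stable matrices enter $\mathcal D$ only when $p$ exceeds the scalar index.

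## 4. Policy Gradient for the LQR with a Fixed Budget

Let $K_0$ be stabilizing, let $K^*$ be the optimal gain, and fix $J_0>C(K_0)$. Put $\mathcal S(J_0):=\{K:C(K)\le J_0\}$ and $\tau:=J_0/\lambda_1(Q)$.

### 4.1. Closing the Loop with the Unbiased Oracle

**Lemma 4.1 (Second Moment on a Sublevel Set).** If $\ell\ge4\pi\tau$, then for every $K\in\mathcal S(J_0)$, Algorithm 1 satisfies
$$\mathbb E\|\hat g\|_F^2\le c(J_0):=2^9\|R\|J_0\tau^3+2^{20}d\,n_u(d+\|B\|_F^2)J_0^2\tau^8.$$

**Theorem 4.2.** Let $K_{i+1}=K_i-\eta_i\hat g_i$, where $\hat g_i$ is a fresh call of Algorithm 1 at $K_i$ with $\ell=\lceil4\pi\tau\rceil$. Let $\eta_i=2\mu/(i+i_0)$, where $\mu$ satisfies $C(K)-C(K^*)\le\mu\|\nabla C(K)\|_F^2$ for all stabilizing $K$ [2]. For every $\delta\in(0,1)$ and all sufficiently large $i_0$, there is an event $F$ with $\mathbb P(F)\ge1-\delta$ on which all iterates lie in $\mathcal S(J_0)$, and
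$$\mathbb E\big[(C(K_i)-C(K^*))\mathbf 1_F\big]\le\frac{\max\{i_0(C(K_0)-C(K^*)),\,4\mu^2\nu\}}{i+i_0}\qquad\text{for all }i\ge0.$$
Here $\nu$ depends only on $J_0$ and the problem data.

For $d\ge2$, this rollout length is optimal in the worst case up to an asymptotic factor four. Indeed, for $Q=I$ and $K=0$, the closed loop $M_0$ has cost less than $J_0:=\gamma+d$. By item 2 of Theorem 3.6 and Lemma 3.1, a fixed budget then requires $\ell\ge(\pi-o(1))J_0$ as $J_0\to\infty$.

### 4.2. Comparison with the Indirect and Direct Estimators

- *Samples.* Each iteration uses $(16d+6)\lceil4\pi\tau\rceil$ samples, regardless of the iteration and the target accuracy. The gap is therefore $O(1/s)$ without logarithmic factors, compared with the bounds $O(s^{-1/2})$ and $O(s^{-1/6})$ in [1].
- *Computation.* A call needs two null spaces of $3d\times(4d+1)$ matrices and two $d\times d$ determinants. It solves no Lyapunov equation.
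- *Data.* The oracle reuses no data and needs no excitation assumption. Unlike the direct estimator, it needs state measurements and the noise law.

## 5. Worked Example

The following values are evaluations of the formulas above; we report no simulations. Take $\gamma=100$, which corresponds to a normal closed loop with spectral radius $0.99$.

For $d=1$, criterion (A.1) shows that an unbiased finite-variance oracle exists exactly when $\ell\ge80$. For $d\ge2$, Lemma 3.1 shows that none exists for $\ell\le263$, while Algorithm 1 has finite variance for $\ell\ge315$. At $\ell=2$, Algorithm 1 is still unbiased. However, $\epsilon_2=1$, so for $d\ge2$ no unbiased oracle has a moment of order above $1.0001$ on the whole class.

## 6. Conclusion

The bias of an LQR gradient oracle can be removed exactly with a fixed amount of data. The rollout length determines how many moments the resulting oracle can have, and for $d\ge2$ finite variance requires about $\pi$ times the closed-loop $\mathcal H_\infty$ norm. The threshold is a worst-case statement over $\Theta(\gamma)$. The construction relies on resets and on Gaussian noise with known covariance, and the bound in Lemma 4.1 is not optimized. The thresholds for unknown covariance and for cost-only observations remain open.

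## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.1

Take $\psi_t=\sin(t\theta)$. At $\theta=\pi/(2\ell-1)$ the profile is non-decreasing, so $N=\psi_\ell^2-q_1\ge0$. At $\theta=\pi/\ell$ we have $N=-q_1<0$. Hence $N=0$ for some $\theta$ between these values, where $0\le\psi_\ell\le\psi_{\ell-1}$. Summation by parts gives
$$q_1=(2-2\cos\theta)h+\psi_\ell(\psi_\ell-\psi_{\ell-1})\le(\pi/\ell)^2h.$$
So the closed constraint set in (3.2) is nonempty and $\epsilon_\ell\le\pi^2/\ell^2$. Since $q_1\succ0$, the minimum is attained and positive.

A minimizer satisfies $\psi_\ell^2=\epsilon_\ell$. The profile $\phi_t:=\psi_t-t\psi_\ell/\ell$ vanishes at both ends and has $q_1(\phi)\le\epsilon_\ell$. The least eigenvalue of the Dirichlet second-difference matrix is $4\sin^2(\pi/(2\ell))$. Therefore
$$1=\sqrt{h(\psi)}\le\sqrt{h(\phi)}+\sqrt\ell\,|\psi_\ell|\le\sqrt{\epsilon_\ell}\Big(\frac1{2\sin(\pi/(2\ell))}+\sqrt\ell\Big).\qquad∎$$

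### A.2. Proof of Lemma 3.2

A complex rollout has density proportional to $\exp(-\sum\|x_{t+1}-Mx_t\|^2)$. The map $x\mapsto(\zeta,y)$ is a linear bijection onto the product of $\mathbb C^d$ and the subspace $\{\sum_{t=1}^{\ell}\bar\varphi_ty_t=0\}$. Write $r_1,r_2,r_3$ for the blocks of $r$. Substituting $x_t=\varphi_t\zeta+y_t$ gives
$$\sum\|x_{t+1}-Mx_t\|^2=\zeta^*\Pi\zeta-2\operatorname{Re}\,\zeta^*(Mr_1+M^\top r_2-M^\top Mr_3)+\sum\|y_{t+1}-My_t\|^2.$$
The first nonzero weight contributes a positive multiple of $I$ to $\Pi$, so $\Pi\succ0$. Thus $\zeta=\Xi r+\xi$, where $\Xi$ is deterministic and $\xi\sim\mathcal{CN}(0,\Pi^{-1})$ is independent of $y$.

Since $[r]T=0$, we get $[\zeta]T=[\xi]T$. The matrix $T$ has orthonormal columns and is independent of $[\xi]$. The claim follows from unitary invariance. ∎

### A.3. Proof of Lemma 3.3

We have $\varphi_{t+1}I-\varphi_tM=z^t\big((\psi_{t+1}-\psi_t)zI+\psi_t(zI-M)\big)$. The cross terms in $\Pi$ are multiples of $N(\psi)=0$. Hence
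$$\Pi=\epsilon_\ell I+(zI-M)^*(zI-M)=\epsilon_\ell I+S(z)^{-1}.$$
With $V:=\Pi^{-1}$, Gaussian integration gives
$$\mathbb E\big[e^{\epsilon_\ell\|\xi_0\|^2}\xi_0\xi_0^*\big]=\frac{\det\Pi}{\det(\Pi-\epsilon_\ell I)}(\Pi-\epsilon_\ell I)^{-1}=\frac{S(z)}{\det(I-\epsilon_\ell V)}.$$
The columns of $\hat V$ are independent and $\mathbb E\hat V=V$. By multilinearity, $\mathbb E\det(I-\epsilon_\ell\hat V)=\det(I-\epsilon_\ell V)$. Since $\hat V$ is independent of $\xi_0$, we obtain $\mathbb E\hat S=S(z)$.

The determinant is a polynomial in Gaussian variables, so each of its moments is bounded in $z$. For the remaining factor, $\Pi$ is bounded in $z$ and
$$\Pi-p\epsilon_\ell I\succeq\big(\Gamma(M)^{-2}-(p-1)\epsilon_\ell\big)I\succ0$$
in the stated range of $p$. Its $p$-th moment is therefore bounded in $z$ as well. ∎

### A.4. Proof of Lemma 3.4

Let $G:=(zI-M)^{-1}=\sum_{k\ge0}z^{-k-1}M^k$, so that $S=GG^*$. Then $\oint z^kS=M^k\Sigma$ for $k\ge0$. Since $(zI-M)S=G^*=\sum_{k\ge0}z^{k+1}(M^\top)^k$,
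$$\oint(zI-M)SQ_KS=\sum_{k\ge0}(M^\top)^kQ_KM^{k+1}\Sigma=PM\Sigma.$$
The claim follows from (2.1). ∎

### A.5. Proof of Lemma 3.5

Let $v_R,v_L$ be right and left eigenvectors for the eigenvalue $1$, with $v_L^\top v_R=1$. Conjugating $M_1$ by $T\in GL_d(\mathbb C)$ replaces them by $Tv_R$ and $T^{-\top}v_L$. Each of
$$v_R^\top Q_Kv_R,\qquad v_L^\top v_L,\qquad B^\top v_L$$
then becomes a holomorphic function of $T$ that is not identically zero. Since $GL_d(\mathbb C)$ is connected, all three are nonzero for some $T$ arbitrarily close to $I$. We may therefore assume that they are nonzero for $M_1$.

Let $E_i$ be the rank-one projectors of an eigenbasis, with $E_1=v_Rv_L^\top$, and consider $M=M_1+(z_1-1)E_1$ with $z_1$ now a variable near $1$. For $z_1\ne1$ close to $1$, we have $D(M)\ne0$ and
$$\Sigma=\sum_{i,j}\frac{E_iE_j^\top}{1-z_iz_j},\qquad P=\sum_{i,j}\frac{E_i^\top Q_KE_j}{1-z_iz_j}.$$
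As $z_1\to1$,
$$(1-z_1^2)^2g(M)\to2(v_R^\top Q_Kv_R)(v_L^\top v_L)\,B^\top v_Lv_R^\top\ne0.\qquad∎$$

### A.6. Proof of Corollary 3.7

By Lemmas 3.1 and 3.3, Algorithm 1 suffices if $\ell>\pi\gamma\sqrt{p-1}$. For $d\ge2$, Theorem 3.6 requires $\epsilon_\ell^{-1/2}\ge\gamma\sqrt{p-1}$, and Lemma 3.1 gives $\epsilon_\ell^{-1/2}\le\ell/\pi+O(\sqrt\ell)$. This proves the first limit.

For $d=1$, put $\varsigma:=p-1+\gamma^{-1}$. Then $p>\bar p$ if and only if
$$pq_1-q_{a_0}=\varsigma q_1-\gamma^{-2}h-\gamma^{-1}\psi_\ell^2\succ0.$$
Define $\theta\in(0,\pi/2)$ by $2\varsigma\cos\theta=2\varsigma-\gamma^{-2}$. The matrix of this form is tridiagonal, with off-diagonal entries $-\varsigma$ and diagonal $(2\varsigma\cos\theta,\dots,2\varsigma\cos\theta,p-1)$. Its leading minors of order $k<\ell$ equal $\varsigma^k\sin((k+1)\theta)/\sin\theta$. Its determinant is a positive multiple of $(p-1)\sin(\ell\theta)-\varsigma\sin((\ell-1)\theta)$, and hence of $\sin(\theta_0-\ell\theta)$, where
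$$\theta_0:=\arctan\frac{\varsigma\sin\theta}{\gamma^{-1}-\gamma^{-2}/2}.$$
By Sylvester's criterion,
$$p>\bar p\iff\ell\theta<\theta_0.\tag{A.1}$$
If $\ell\theta>\theta_0$, the same holds for slightly larger $p$, so $p<\bar p$. As $\gamma\to\infty$, we have $\gamma\theta\to(p-1)^{-1/2}$ and $\theta_0\to\arctan\sqrt{p-1}$. This proves the second limit. ∎

### A.7. Proof of Corollary 3.8

Since $\varphi_0=0$, the proof of Lemma 3.2 applies conditionally on $x_0=y_0$. Algorithm 1 therefore keeps its properties with $\hat M:=x_1x_0^\top\Sigma_0^{-1}$.

For the converse, include the initial states in $\mathbf x$ and put $\sigma:=\|\Sigma_0\|$. Their density adds $(1-1/p)x_0^\top\Sigma_0^{-1}x_0\ge(1-1/p)\|x_0\|^2/\sigma$ to $\mathcal Q_M-\mathcal Q_{M_0}/p$. It thus suffices to run Step 3 with $\psi_0$ free and with $\psi_0^2/\sigma$ added to every $q_a$. Identity (3.1) is unchanged, and (3.4) holds with $L_a=\operatorname{diag}(\sigma^{-1/2},I_\ell)-aZ$. Hence Part II applies with the modified minimum $\epsilon$ of (3.2).

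A minimizer has $\psi_0^2\le\sigma\epsilon$, and $N=0$ gives $\psi_\ell^2\le(1+\sigma)\epsilon$. Subtracting the linear interpolant of its endpoints, as in A.1, yields
$$\epsilon^{-1/2}\le\frac1{2\sin(\pi/(2\ell))}+\sqrt{(1+\sigma)\ell}=\frac\ell\pi+O(\sqrt\ell).\qquad∎$$

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 4.1

On $\mathcal S(J_0)$, we have $\operatorname{Tr}\Sigma\le\tau$, $\|Q_K\|\le J_0$ and $\|RK\|^2\le\|R\|J_0$.

*Step 1 (resolvent).* Substituting $M=zI-G^{-1}$ into $I=\Sigma-M\Sigma M^*$ gives $GG^*=zG\Sigma+\bar z\Sigma G^*-\Sigma$. Taking traces yields $\|G\|_F\le2\|\Sigma\|_F$, so $\operatorname{Tr}S(z)\le4\tau^2$. Since $\oint\operatorname{Tr}S\le\tau$ and $V\preceq S$,
$$\oint(\operatorname{Tr}S)^2\le4\tau^3,\qquad\oint(\operatorname{Tr}S)^4\le64\tau^7,\qquad\epsilon_\ell\operatorname{Tr}V\le\tfrac14.\tag{B.1}$$

*Step 2 (spectral estimator).* Fix $z$. The $j$-th column of $I-\epsilon_\ell\hat V$ has mean squared norm
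$$1-2\epsilon_\ell V_{jj}+\epsilon_\ell^2\big(V_{jj}\operatorname{Tr}V+(V^2)_{jj}\big)\le1.$$
Hadamard's inequality and independence give $\mathbb E|\det(I-\epsilon_\ell\hat V)|^2\le1$. With $V':=(\Pi-2\epsilon_\ell I)^{-1}\preceq2V$ and $\det(I-2\epsilon_\ell V)\ge\frac12$, we obtain
$$\mathbb E\|\hat S\|_F^2\le\frac{(\operatorname{Tr}V')^2+\operatorname{Tr}(V'^2)}{\det(I-2\epsilon_\ell V)}\le16(\operatorname{Tr}S(z))^2.$$

*Step 3 (remaining factors).* We have $\mathbb E\|\hat B\|^2=n_u(d+\|B\|_F^2)$ and $\mathbb E\|\hat M\|^2=(d+2)\|M\|_F^2+d^2\le(d+2)\tau$. Thus $\mathbb E\|zI-\hat M\|^2\le8d\tau$. By independence given $z$,
$$\mathbb E\|\hat g\|_F^2\le8\oint\Big(16\|R\|J_0(\operatorname{Tr}S)^2+256\cdot8d\tau\,n_u(d+\|B\|_F^2)J_0^2(\operatorname{Tr}S)^4\Big).$$
The claim follows from (B.1). ∎

### B.2. Proof of Theorem 4.2

We use the confinement lemma of [1, Section 3.2] and the one-step recursion in Step 0 of the proof of the convergence theorem there. For zero bias they state the following. Suppose the oracle is conditionally unbiased on $\mathcal S(J_0)$, with conditional second moment at most $c(J_0)$. Then there are decreasing events $F_i\subseteq\{K_0,\dots,K_i\in\mathcal S(J_0)\}$ such that:

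- $F:=\bigcap_iF_i$ has probability at least $1-\delta$ whenever $\sum_i\eta_i^2$ is sufficiently small;
- $y_i:=\mathbb E[(C(K_i)-C(K^*))\mathbf 1_{F_i}]$ satisfies $y_{i+1}\le(1-\eta_i/\mu)y_i+\nu\eta_i^2$, with $\nu$ independent of the step sizes.

The hypotheses hold by Theorem 3.6 and Lemma 4.1, and $\sum_i\eta_i^2\to0$ as $i_0\to\infty$. Let $i_0\ge2$, $\Lambda:=\max\{i_0y_0,4\mu^2\nu\}$ and $k:=i+i_0$. If $y_i\le\Lambda/k$, then
$$y_{i+1}\le\Big(1-\frac2k\Big)\frac\Lambda k+\frac\Lambda{k^2}\le\frac\Lambda{k+1}.$$
Induction and $F\subseteq F_i$ complete the proof. ∎
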